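# The Strength of Preserved Facets in Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A facet of a subproblem of a two-stage stochastic mixed-integer program (SMIP) is *preserved* if it is also a facet of the extensive form. We ask how much is lost by keeping only the preserved facets. We study bounded, full-dimensional SMIPs that have relatively complete recourse and are monotone in the first stage, as packing programs are. When a nonnegative objective is maximized, all single-scenario facets together give a bound within a factor 2 of the optimum. Our main result is that, with $n$ binary first-stage variables and arbitrarily many scenarios, the preserved facets of all $r$-scenario subproblems have worst-case factor $\Theta(\lceil n/\log(r+1)\rceil)$. For a general first stage and $r=1$, the factor is exactly $n+1$. We also compare volumes. With $k$ nonbinary first-stage variables, $D$ mixed-integer recourse variables, and fixed $n$ and $r$, the worst-case volume ratio is $\Theta(D^{k/r})$ for the preserved facets and $\Theta(D^{k/(r+1)})$ for all subproblem facets.

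**Keywords** stochastic programming · facet preservation · strength of relaxations · volume

## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) with finitely many scenarios can be written as one mixed-integer program, its *extensive form*. A standard way to strengthen this formulation is to import facets from subproblems that contain one scenario or a few. Some of these inequalities are *preserved*: they define facets of the convex hull of the extensive form. The others remain valid, but are redundant in a complete description of that hull.

Mildebrath et al. [15] study preservation for the stochastic single-node flow polytope. Karagoz et al. [12] treat general SMIPs. They identify recourse structures that preserve every single-scenario facet, and they show that relatively complete recourse is not one of them. Their stated aims include assessing the strength of single-scenario inequalities. This suggests a quantitative question: *how strong is the relaxation that keeps the preserved facets and discards the rest?*

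Existing guarantees use all inequalities of the subproblems. Convexifying each scenario gives the dual decomposition bound of Carøe and Schultz [5]. For packing programs with $N$ scenarios, Dey et al. [9] prove that this bound is within a factor $2-1/N$ of the optimum, and that the factor is tight. Cifuentes et al. [6] obtain guarantees for a hierarchy of stronger decomposable duals. Approximation by sparse inequalities is studied in [7,8], again with all valid inequalities of the permitted supports. To our knowledge, no guarantee is available when those inequalities must also be facets of the full hull.

We use two established measures of strength: the worst-case ratio of optimal values, as in Goemans [10], and volume, as in Lee and Morris [13]. Throughout, SMIPs are bounded and full-dimensional and have relatively complete recourse. Our theorems concern *monotone* SMIPs, in which decreasing a first-stage variable never destroys feasibility. Statements about optimal values concern the maximization of a nonnegative objective. With $n$ first-stage variables, we prove the following.

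1. For a binary first stage and an unrestricted number of scenarios, the preserved facets of all $r$-scenario subproblems have worst-case factor $\Theta(\lceil n/\log(r+1)\rceil)$. Thus facets involving $2^{\Omega(n)}$ scenarios can be needed to match the factor 2 that single-scenario inequalities provide.
2. For a general first stage, the worst-case factor of the preserved single-scenario facets is exactly $n+1$.
3. If the first stage is binary or the recourse is continuous, the preserved single-scenario facets overestimate the volume by a factor of at most $n!$. This bound is sharp and does not depend on the number of scenarios.
4. With $k$ nonbinary first-stage variables and $D$ mixed-integer recourse variables in total, discarding the facets that are not preserved raises the worst-case volume ratio from $\Theta(D^{k/(r+1)})$ to $\Theta(D^{k/r})$, for fixed $n$ and $r$.

## 2 Worst-Case Bounds for Relaxations Defined by Preserved Facets

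We write $[n]=\{1,\dots,n\}$, $C+i=C\cup\{i\}$, and $\alpha(C)=\sum_{i\in C}\alpha_i$. The all-ones vector is $\mathbf 1$ and the unit vectors are $e_i$. The rank and the linear independence of a family of sets refer to its incidence vectors. Auxiliary proofs and examples appear in the Appendix.

For a finite scenario set $\Omega$ and rational data, consider

$$z^*=\max\Big\{cx+\sum_{\omega\in\Omega}\Pr(\omega)q^\omega y^\omega \;\Big|\; x\in X,\ y^\omega\in Y(x,\omega)\ \ \forall\omega\in\Omega\Big\},\tag{1}$$

where

$$X=\{x\in\mathbb R_+^{n-l_1}\times\mathbb Z_+^{l_1}\mid Ax\le b\},\qquad Y(x,\omega)=\{y\in\mathbb R_+^{n_2-l_2}\times\mathbb Z_+^{l_2}\mid T^\omega x+W^\omega y\le h^\omega\}.$$

Let $D=n_2|\Omega|$, and let $P\subseteq\mathbb R^{n+D}$ be the convex hull of the feasible set. We always assume that $P$ is bounded and full-dimensional, and that $Y(x,\omega)\neq\varnothing$ for all $x\in X$ and $\omega\in\Omega$.

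For $K\subseteq\Omega$, let $P^K$ be the convex hull for the subproblem with scenario set $K$. By relatively complete recourse, $P^K$ is the projection of $P$ onto $(x,y^K)$; compare [12, Proposition 1].

An inequality $\alpha x+\sum_\omega\beta^\omega y^\omega\le\tau$ *involves* $\omega$ if $\beta^\omega\ne0$. We identify facets with their inequalities. A facet of $P$ that involves only scenarios in $K$ projects to a facet of $P^K$. These inequalities are therefore exactly the preserved facets of $P^K$.

**Definition 1** For $r\ge1$, let $Q_r$ be the polyhedron defined by all facets of the polytopes $P^K$ with $|K|\le r$. Let $R_r$ be the polyhedron defined by the preserved ones, that is, by the facets of $P$ that involve at most $r$ scenarios.

Thus $P\subseteq Q_r\subseteq R_r$. If all single-scenario facets are preserved, then $Q_1=R_1$. We write $z(R)$ for the maximum of the objective over a set $R$.

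**Definition 2** SMIP (1) is *monotone* if, whenever $x\in X$, $0\le x'\le x$, and $x'$ meets the integrality requirements, we have $x'\in X$ and $Y(x,\omega)\subseteq Y(x',\omega)$ for all $\omega$. It is a *packing program* if all its data are nonnegative.

Packing programs are monotone. More generally, $A\ge 0$ and $T^\omega\ge0$ suffice, with no condition on $W^\omega$.

For a monotone SMIP and $J\subseteq[n]$, the *$J$-restriction* fixes $x_i=0$ for $i\notin J$ and deletes these variables. Its convex hull $P_J$ is both a coordinate section and a projection of $P$. Hence the restriction is monotone and satisfies our standing assumptions. We set

$$B=P_\varnothing=\prod_{\omega\in\Omega}\operatorname{conv}Y(0,\omega).$$

*Remark 1* For a monotone SMIP, $Q_1\subseteq\operatorname{conv}(X)\times B$. If $c\ge0$ and all $q^\omega\ge0$, bounding the two parts of the objective separately gives $z(Q_1)\le2z^*$. This is the argument of [9].

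**Lemma 1** *Let (1) be monotone and let $J\subseteq[n]$. If $(x,y)\in Q_r$, then $(x_J,y)$ lies in the set $Q_r$ of the $J$-restriction. The same holds for $R_r$. In particular, $y\in B$ for all $(x,y)\in R_1$.*

*Proof* The claim for $Q_r$ holds because the hull of each restricted subproblem is a projection of $P^K$.

Setting $x_i$ to zero maps $P$ into itself, so $x_i\ge0$ is a facet of $P$. For the same reason, a facet $\alpha x+\beta y\le\tau$ with $\alpha_i<0$ lies in $\{x_i=0\}$. Hence all facets other than $x\ge0$ have $\alpha\ge0$.

Deleting the variables outside $J$ from the facets of $P$ gives a description of $P_J$. Every facet of $P_J$ thus has the form $\alpha_Jx_J+\beta y\le\tau$ for some facet $\alpha x+\beta y\le\tau$ of $P$. The latter involves the same scenarios and, together with $x\ge0$, implies the former. This proves the claim for $R_r$.

For the last claim, take $J=\varnothing$ and note that each facet of the product $B$ involves one scenario. □

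The next lemma collects two elementary cases of exactness. The first combines the formulation of Balas [2] with Helly's theorem; for $n=1$ it is an instance of Margot's gluing principle [14]. The second uses interpolation between consecutive integers, in the spirit of [3,16].

**Lemma 2** *We have $P=Q_r=R_r$ if (a) $X\subseteq\{0,1\}^n$ and $r\ge2^n-n$, or (b) $n=1$ and $l_2=0$.*

Our lower bound needs two tools. Lemma 3 constructs a recourse capacity that vanishes on prescribed sets but changes slowly everywhere. Lemma 4 limits the linear dependencies among the sets at which an inequality is tight.

**Lemma 3** *Let $s\ge1$, and let $\mathcal V$ be a family of at most $2^{s/2}$ subsets of $[n]$, each of size $s$. There is a nonincreasing function $f:2^{[n]}\to[0,1]\cap\mathbb Q$ such that $f(\varnothing)=1$, $f(V)=0$ for all $V\in\mathcal V$, and*

$$\sum_{i\notin C}\big(f(C)-f(C+i)\big)\le4\qquad\forall C\subseteq[n].$$

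**Lemma 4** *Let $t\ge1$, and let $a_\omega(C)\ge0$ be given for each $\omega\in\Omega$ and each $t$-subset $C$ of $[n]$. There are rational numbers $g_\omega(C)\in[(1-1/n)a_\omega(C),\,a_\omega(C)]$ with the following property. Take any $K\subseteq\Omega$, positive numbers $(\beta_\omega)_{\omega\in K}$, $\alpha\in\mathbb R^n$ and $\tau\in\mathbb R$. Let $\mathcal T$ be the family of $t$-sets $C$ such that*

$$\alpha(C)+\sum_{\omega\in K}\beta_\omega g_\omega(C)=\tau\quad\text{and}\quad a_\omega(C)>0\text{ for some }\omega\in K.$$

*Then $|\mathcal T|\le\operatorname{rank}(\mathcal T)+|K|$.*

We can now state the main result.

**Theorem 1** *Let $n,r\ge1$.*

1. *Every monotone SMIP with $X\subseteq\{0,1\}^n$ and a nonnegative objective satisfies*
$$z(R_r)\le\left\lceil\frac{n}{\lfloor\log_2(r+1)\rfloor}\right\rceil z^*.$$
2. *There is a packing program with $X\subseteq\{0,1\}^n$, one continuous variable per scenario, and only right-hand-side uncertainty, such that $z^*>0$ and*
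$$z(R_r)\ge\frac{n}{160\log_2(r+1)}\,z^*.$$
*This remains true when $R_r$ is intersected with the linear relaxation of the program.*

*Proof* For Part 1, partition $[n]$ into as few nonempty blocks $J$ of size at most $\lfloor\log_2(r+1)\rfloor$ as possible. Each block has $2^{|J|}-|J|\le r$. If $(x,y)\in R_r$, then $(x_J,y)\in P_J$ by Lemmas 1 and 2, and so

$$c_Jx_J+\sum_\omega\Pr(\omega)q^\omega y^\omega\le z^*.$$

The recourse term is nonnegative, so summing over the blocks proves Part 1.

For Part 2, we construct a scenario set in which every strong inequality on at most $r$ scenarios is prevented from being a facet by some scenario. Set $s=\lceil4\log_2(3r)\rceil$. Then $9r^2\le2^{s/2}$ and

$$s+2\le10+4\log_2r\le10\log_2(r+1).$$

*The instance.* There is one scenario for every pair $\omega=(\mathcal V_\omega,\mathcal G_\omega)$ in which $\mathcal V_\omega$ is a family of at most $2^{s/2}$ $s$-subsets of $[n]$ and $\mathcal G_\omega$ is a linearly independent family of $(s+1)$-subsets. Either family may be empty. Let $f_\omega$ be given by Lemma 3 for $\mathcal V_\omega$, and define $g_\omega$ as follows.

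- If $|C|\le s$, let $g_\omega(C)=f_\omega(C)$.
- If $|C|=s+1$, take $g_\omega(C)$ from Lemma 4, with $a_\omega(C)=0$ for $C\in\mathcal G_\omega$ and $a_\omega(C)=f_\omega(C)$ otherwise.
- If $|C|=s+2$, let $g_\omega(C)=0$.

Each $g_\omega$ is nonincreasing, takes values in $[0,1]$, has $g_\omega(\varnothing)=1$, and satisfies

$$\sum_{i\notin C:\ C+i\notin\mathcal G_\omega}\big(g_\omega(C)-g_\omega(C+i)\big)\le5\qquad\text{if }|C|\le s.\tag{2}$$

We maximize $x([n])$ over $x\in\{0,1\}^n$ and $y\in\mathbb R_+^\Omega$ subject to

$$\begin{aligned}x(C)&\le s+2&&\text{for }|C|=s+3,\\ x(C)+y^\omega&\le|C|+g_\omega(C)&&\text{for }|C|\le s+2,\ \omega\in\Omega.\end{aligned}$$

Identifying binary vectors with sets, $X$ consists of the sets of size at most $s+2$, and $Y(C,\omega)=[0,g_\omega(C)]$. The origin and all unit vectors are feasible. Hence the standing assumptions hold, and $0<z^*\le s+2$.

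The point $(\mathbf 1/16,0)$ satisfies the linear relaxation and has value $n/16$. It suffices to show that it lies in $R_r$.

If it does not, it violates a facet of $P$ that involves at most $r$ scenarios and is not a nonnegativity constraint. Since $P$ is down-closed, this facet has the form

$$\alpha x+\sum_{\omega\in K}\beta_\omega y^\omega\le\tau,\qquad\text{with }|K|\le r,\quad\alpha\ge0,\quad\beta_\omega>0,\quad\alpha([n])>16\tau.\tag{3}$$

Validity means that $\alpha(C)+\sum_{\omega\in K}\beta_\omega g_\omega(C)\le\tau$ for all $C\in X$. Call $C$ *tight* if equality holds. The first-stage part of every feasible point on the facet is tight. Taking $C=\varnothing$ in the validity condition gives $\sum_{\omega\in K}\beta_\omega\le\tau$.

If $C$ is tight, $|C|\le s+1$ and $i\notin C$, then validity at $C+i$ gives

$$\alpha_i\le\sum_{\omega\in K}\beta_\omega\big(g_\omega(C)-g_\omega(C+i)\big).\tag{4}$$

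For a tight set with $|C|\le s$, put $\delta_i(C)=\alpha_i$ if $i\in C$. If $i\notin C$, let $\delta_i(C)$ be the sum of those terms in (4) with $C+i\notin\mathcal G_\omega$. Then $\delta_i(C)\ge0$, and (2) and (4) yield

$$\sum_{i=1}^n\delta_i(C)\le6\tau,\qquad\alpha_i\le\delta_i(C)+\sum_{\omega\in K:\ C+i\in\mathcal G_\omega}\beta_\omega\quad\forall i\in[n].\tag{5}$$

*Step 1: no tight set has fewer than $s$ elements.* For such a set, the last sum in (5) is empty. Then $\alpha([n])\le6\tau$, contrary to (3).

*Step 2: fewer than $M=8r^2$ tight sets have $s$ elements.* Suppose that $C_1,\dots,C_M$ are distinct tight $s$-sets. For $\omega\in K$ and $i\in[n]$, let

$$N_\omega(i)=\{j\in[M]\mid C_j+i\in\mathcal G_\omega\}.$$

For $i\ne i'$ we have $|N_\omega(i)\cap N_\omega(i')|\le1$. Indeed, two common indices $j,j'$ would give four distinct members $C_j+i$, $C_j+i'$, $C_{j'}+i'$, $C_{j'}+i$ of $\mathcal G_\omega$, and their incidence vectors have alternating sum zero. By inclusion–exclusion,

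$$\sum_{i\in H}|N_\omega(i)|\le M+\binom{|H|}{2}\qquad\forall H\subseteq[n].\tag{6}$$

Let $H_\omega=\{i: |N_\omega(i)|\ge4r\}$. A subset of $H_\omega$ of size $4r$ would violate (6), because $16r^2>M+\binom{4r}2$. Hence $|H_\omega|<4r$, and (6) gives $\sum_{i\in H_\omega}|N_\omega(i)|\le2M$.

Fix $i$, and remove from $[M]$ all sets $N_\omega(i)$ with $\omega\in K$ and $i\notin H_\omega$. At least $M-4r^2=M/2$ indices remain. Summing the second inequality of (5) over the corresponding sets $C_j$ gives

$$\frac M2\,\alpha_i\le\sum_{j=1}^M\delta_i(C_j)+\sum_{\omega\in K:\ i\in H_\omega}\beta_\omega|N_\omega(i)|.$$

Summing over $i$ gives $\frac M2\alpha([n])\le6M\tau+2M\tau$, contrary to (3).

*Step 3: all but at most $r$ of the tight $(s+1)$-sets form a linearly independent family.* If such a set had $g_\omega(C)=0$ for all $\omega\in K$, then (4) would give $\alpha([n])=\alpha(C)\le\tau$. So each has $a_\omega(C)>0$ for some $\omega\in K$, and Lemma 4 applies.

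*Step 4: the inequality is not a facet.* Let $\mathcal G'$ be the independent family from Step 3. Let $\mathcal V'$ consist of the tight $s$-sets and one $s$-subset of each tight $(s+1)$-set outside $\mathcal G'$. Then $|\mathcal V'|\le8r^2+r\le2^{s/2}$, so $\omega'=(\mathcal V',\mathcal G')$ is a scenario.

By construction and Step 1, $g_{\omega'}$ vanishes on every tight set. The facet therefore lies in the hyperplane $y^{\omega'}=0$. This forces $\alpha=0$, contrary to (3). □

**Corollary 1** *If $z(R_r)\le2z^*$ for all packing programs with $n$ binary first-stage variables, then $r\ge2^{n/320}-1$.*

By Remark 1, the full set of single-scenario facets always achieves this factor. Note that, for fixed $r$, the construction uses a number of scenarios that is at least exponential in $n$.

## 3 General First Stages and Volume

In this section (1) is monotone. Define

$$U_i=\max_{x\in X}x_i,\qquad p_i(y)=\max\{t\mid(te_i,y)\in P\}\quad(y\in B).$$

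Each $p_i$ is nonnegative, concave and piecewise linear, with maximum $U_i>0$. By Lemma 1, we may bound each coordinate of $Q_r$ or $R_r$ through a problem with one first-stage variable.

### 3.1 Preservation with One First-Stage Variable

For the mixing set, the nontrivial facets all use the most restrictive scenario [1,11]. Lemma 5 shows that in every monotone SMIP with $n=1$, one distinguished scenario suffices for preservation.

**Lemma 5** *Let $n=1$. There is a scenario $\omega_0$ such that every facet of $P^K$ is preserved whenever $\omega_0\in K$. Consequently, $R_1\subseteq[0,U_1]\times B$ and $R_{r+1}\subseteq Q_r$ for all $r\ge1$.*

*Proof* Let $X^\omega$ be the set of $x\in X$ for which $Y(x,\omega)$ affinely spans $\mathbb R^{n_2}$. These sets are initial segments of $X$, and they contain $0$ because $B$ is full-dimensional. Choose $\omega_0$ with $X^{\omega_0}$ smallest. Let $F$ be a facet of $P^K$, where $\omega_0\in K$.

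Suppose that no feasible point of $F$ has $x\in X^{\omega_0}$. The affine hulls of $Y(x,\omega_0)$ for $x\in X\setminus X^{\omega_0}$ form a chain of proper affine subspaces, so they lie in one hyperplane. The equation of $F$ then contains only $y^{\omega_0}$. Replacing $x$ by $0$ in a feasible point of $F$ gives another feasible point of $F$, a contradiction.

Thus $F$ has a feasible point $(\bar x,\bar y^K)$ with $\bar x\in X^\omega$ for every $\omega$. The face of $P$ defined by the same inequality projects onto $F$ and contains $\{(\bar x,\bar y^K)\}\times\prod_{\omega\notin K}Y(\bar x,\omega)$. Its dimension is therefore

$$\dim F+n_2|\Omega\setminus K|=\dim P-1.$$

Taking $K=\{\omega_0\}$ and using Lemma 1 gives the first inclusion. Adjoining $\omega_0$ to each set of at most $r$ scenarios gives the second. □

*Remark 2* We count dimensions directly because the sufficiency part of the criterion in [12, Theorem 1] needs an additional hypothesis; see Example 5.

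The next proof rounds $x$ to $r+1$ values and then selects scenarios by Helly's theorem, as in the support-constraint argument of Calafiore and Campi [4].

**Lemma 6** *Let $n=1$. Every $(x,y)\in Q_r$ satisfies $x\le2U_1\big(p_1(y)/U_1\big)^{r/(r+1)}$.*

*Proof* Write $U=U_1$ and $p=p_1(y)$, and fix $\theta\ge1$. Let $v_0=0$. For $\ell\in[r]$, let $v_\ell$ be the least element of $X$ that is at least $U\theta^{\ell-r-1}$. Every $x'\in X$ has an index $\ell\in\{0,\dots,r\}$ with

$$v_\ell\le x'\le U\theta^{-r}+\theta v_\ell.\tag{7}$$

In the $r$-dimensional simplex of probability vectors $(\lambda_0,\dots,\lambda_r)$, consider the convex sets

$$\Lambda^\omega=\Big\{\lambda\;\Big|\;y^\omega\in\sum_\ell\lambda_\ell\operatorname{conv}Y(v_\ell,\omega)\Big\},\qquad H=\Big\{\lambda\;\Big|\;\sum_\ell\lambda_\ell v_\ell>p\Big\}.$$

If $\lambda$ lies in every $\Lambda^\omega$, then $(\sum_\ell\lambda_\ell v_\ell,y)\in P$, so $\lambda\notin H$. By Helly's theorem, at most $r+1$ of these sets already have empty intersection. One of them is $H$, since every $\Lambda^\omega$ contains $(1,0,\dots,0)$. Thus $H\cap\bigcap_{\omega\in K}\Lambda^\omega=\varnothing$ for some $K$ with $|K|\le r$.

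Write $(x,y^K)\in P^K$ as a convex combination of feasible points. Assign each point an index satisfying (7), and let $\lambda_\ell$ be the total weight assigned to $\ell$. Monotonicity gives $\lambda\in\Lambda^\omega$ for all $\omega\in K$. Hence $\lambda\notin H$, and $x\le U\theta^{-r}+\theta p$. Take $\theta=(U/p)^{1/(r+1)}$ if $p>0$, and let $\theta\to\infty$ otherwise. □

### 3.2 Sharp Bounds for an Arbitrary First Stage

**Theorem 2** *Every monotone SMIP with a nonnegative objective satisfies $z(R_1)\le(n+1)z^*$. The factor cannot be improved, even for packing programs with a continuous first stage, $n+1$ scenarios, and one binary variable per scenario.*

*Proof* Lemmas 1 and 5 give $R_1\subseteq\prod_i[0,U_i]\times B$. Each $c_iU_i$ is at most $z^*$, and so is the maximum of the recourse term over $B$. Example 1 proves sharpness. □

For the volume bounds, let $J=[n]$ if $l_2=0$. Otherwise, let $J$ index the first-stage variables that take only the values 0 and 1. Set $k=n-|J|$. Thus $k=0$ if the first stage is binary or the recourse is continuous.

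The following estimate uses a homothety argument in the style of Rogers and Shephard [17].

**Lemma 7** *Let $w$ be a product of $n-1$ nonnegative continuous concave functions on $B$. Let $p:B\to[0,1]$ be continuous and concave with maximum 1. For $0<a<1$,*

$$\int_Bwp^a\le(D+n)^{1-a}\int_Bwp.$$

**Theorem 3** *Every monotone SMIP satisfies, for all $r\ge1$,*

$$\frac{\operatorname{vol}R_1}{\operatorname{vol}P}\le(n-k)!\,\frac{(D+n)!}{(D+n-k)!},\tag{8}$$

$$\frac{\max\{\operatorname{vol}Q_r,\operatorname{vol}R_{r+1}\}}{\operatorname{vol}P}\le n!\,2^k(D+n)^{k/(r+1)}.\tag{9}$$

*For fixed $n$ and $k$, these bounds are sharp in the following senses, already for packing programs with binary recourse.*

1. *The quotient of the two sides of (8) can be arbitrarily close to 1, with $D$ arbitrarily large.*
2. *For fixed $r$ and $D\to\infty$, the suprema of $\operatorname{vol}R_r/\operatorname{vol}P$ and $\operatorname{vol}Q_r/\operatorname{vol}P$ are $\Theta(D^{k/r})$ and $\Theta(D^{k/(r+1)})$, respectively.*
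3. *If $k\ge1$ and $r$ depends on $D$, each of these suprema stays bounded if and only if $\liminf_{D\to\infty}r/\log D>0$.*

*Proof* For $I\subseteq[n]$, the section of $P_I$ at $y\in B$ contains the simplex with vertices $0$ and $p_i(y)e_i$, $i\in I$. Hence

$$\int_B\prod_{i\in I}p_i\le|I|!\operatorname{vol}P_I.\tag{10}$$

Let $(x,y)\in R_1$. Lemmas 1, 2 and 5 give $y\in B$, $0\le x_i\le p_i(y)$ for $i\in J$, and $0\le x_i\le U_i$ otherwise. Therefore

$$\operatorname{vol}R_1\le(n-k)!\,\operatorname{vol}P_J\prod_{i\notin J}U_i.$$

For $i\notin I$, the polytope $P_{I+i}$ contains a pyramid with base $P_I$ and height $U_i$. Thus $U_i\operatorname{vol}P_I\le(D+|I|+1)\operatorname{vol}P_{I+i}$. Adding the $k$ indices outside $J$ one at a time proves (8).

On $Q_r$ and on $R_{r+1}$, Lemmas 1, 5 and 6 also give $x_i\le2U_i(p_i(y)/U_i)^a$ with $a=r/(r+1)$. Both volumes are thus at most

$$2^k\int_B\prod_{i\in J}p_i\prod_{i\notin J}U_i(p_i/U_i)^a.$$

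All factors of the integrand are concave. Apply Lemma 7 once for each $i\notin J$, and then apply (10) with $I=[n]$. This proves (9).

For sharpness, form products of SMIPs by concatenating their first stages and taking the disjoint union of their scenario sets. Each of $P$, $Q_r$ and $R_r$ is then the product of the corresponding sets, so volume ratios multiply. Adding unconstrained binary variables, or scenarios consisting of such variables, changes no ratio.

For Part 1, take the product of Example 1 in $k$ variables and Example 2 in $n-k$ variables. Omit a factor with no first-stage variables, and pad the scenarios of Example 2 to $m$ variables. First choose Example 2 with ratio near $(n-k)!$. Then choose $m$ large, $N$ large, and $\varepsilon$ small, in this order. The resulting ratio is at least $(1-o(1))(n-k)!D^k$, which is asymptotic to the right side of (8).

For Part 2, the case $k=0$ follows from (8). If $k\ge1$, take $k$ copies of Example 3 with $\theta=\lfloor(D/k)^{1/t}\rfloor$, and pad to the prescribed $n$ and $D$. Apply (12) with $t=d+1$, using $d=r-1$ for $R_r$ and $d=r$ for $Q_r$.

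For Part 3, sufficiency follows from (9). If $r/\log D\to0$ along a subsequence, use the same product with $d=r$ and $t=2r$. Then $\theta\to\infty$, and by (12) both ratios are at least $((\theta-1)/12)^k$. □

**Corollary 2** *If a monotone SMIP has a binary first stage or continuous recourse, then $\operatorname{vol}R_1\le n!\operatorname{vol}P$.*

The stochastic facility location model in [12] becomes monotone when each $x_j$ is replaced by $1-x_j$. With $n$ plants, Corollary 2 therefore applies for any number of customers and scenarios. Without monotonicity, the ratio can be exponential in $|\Omega|$ even when every single-scenario facet is preserved (Example 4).

## 4 Conclusion

For monotone SMIPs, the inequalities that fail to be preserved can account for much of the strength of a subproblem relaxation. With a binary first stage and a nonnegative objective, discarding them changes the single-scenario guarantee from 2 to order $n$, although the volume ratio remains at most $n!$. Preservation alone is therefore not a safe rule for selecting cuts.

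Our lower bound for binary first stages uses continuous recourse and exponentially many scenarios. We leave open the worst-case factor when the recourse is also binary, and when the number of scenarios is polynomial.

## 5 Appendix

*Proof of Lemma 2* If $P=Q_r$, the inequalities defining $Q_r$ include every facet of $P$, and so $P=R_r$. It remains to show $Q_r\subseteq P$. Fix $(x,y)\in Q_r$.

When $X$ is finite, let $\Lambda^\omega$ be the convex set of probability vectors $\lambda$ on $X$ such that

$$x=\sum_{v\in X}\lambda_vv,\qquad y^\omega\in\sum_{v\in X}\lambda_v\operatorname{conv}Y(v,\omega).$$

Grouping a convex combination by its first-stage values shows that $(x,y^K)\in P^K$ if and only if $\bigcap_{\omega\in K}\Lambda^\omega\ne\varnothing$.

In case (a), extend $\lambda$ by zeros to $\{0,1\}^n$. All $\Lambda^\omega$ then lie in an affine space of dimension $2^n-n-1$, and any $2^n-n$ or fewer of them intersect. By Helly's theorem they all intersect.

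In case (b), if $x$ is continuous, all feasible sets are convex and the claim is immediate. Let $x$ be integer. For every $\beta$, the function $v\mapsto\max\{\beta y'\mid y'\in Y(v,\omega)\}$ is concave on $\operatorname{conv}X$. Its linear interpolant between consecutive integers is also concave, so it bounds $\beta y^\omega$ on $P^{\{\omega\}}$. Hence the probability vector with mean $x$ supported on $\{\lfloor x\rfloor,\lceil x\rceil\}$ belongs to every $\Lambda^\omega$. □

*Proof of Lemma 3* If $\mathcal V=\varnothing$, take $f=1$. Otherwise, we use the usual log-sum-exp smoothing of a minimum. Put

$$\phi(C)=\sum_{V\in\mathcal V}2^{-|V\setminus C|},\qquad f_0(C)=-\frac2s\log_2\phi(C).$$

Then $f_0$ is nonincreasing, $f_0(\varnothing)\ge1$, and $f_0(V)\le0$ for $V\in\mathcal V$. Also,

$$\sum_{i\notin C}\big(\phi(C+i)-\phi(C)\big)=\sum_{V\in\mathcal V}|V\setminus C|\,2^{-|V\setminus C|}\le s\,\phi(C).$$

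Since $\ln u\le u-1$, it follows that $\sum_{i\notin C}(f_0(C)-f_0(C+i))\le2/\ln2<3$.

Obtain $f$ by truncating $f_0$ to $[0,1]$ and rounding down to a multiple of $1/n$. Truncation increases no difference, and rounding increases each by at most $1/n$. □

*Proof of Lemma 4* The entries $g_\omega(C)$ with $a_\omega(C)>0$ range over a full-dimensional box in some $\mathbb R^m$. All other entries are zero.

Fix $K$ and a family $\mathcal T$ with $|\mathcal T|>\operatorname{rank}(\mathcal T)+|K|$ in which each $C$ has a scenario $\omega(C)\in K$ with $a_{\omega(C)}(C)>0$. If the equations of the lemma hold on $\mathcal T$, then

$$g_{\omega(C)}(C)=\frac1{\beta_{\omega(C)}}\Big(w_C-\sum_{\omega\in K\setminus\{\omega(C)\}}\beta_\omega g_\omega(C)\Big),\qquad w_C=\sum_{i\in C}\Big(\frac\tau t-\alpha_i\Big).$$

The vector $(w_C)_{C\in\mathcal T}$ lies in a fixed subspace of dimension $\operatorname{rank}(\mathcal T)$. Thus $|\mathcal T|$ entries of $g$ are rational functions of the remaining entries and of $\operatorname{rank}(\mathcal T)+|K|$ parameters.

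Such vectors $g$ lie in a semialgebraic set of dimension less than $m$, which is nowhere dense. There are finitely many pairs $(K,\mathcal T)$, so some rational point of the box avoids all these sets. □

*Proof of Lemma 7* Choose $y^*$ with $p(y^*)=1$. For $y\in B$ and $t\in[0,1]$, the point $y'=(1-t)y+ty^*$ has $p(y')\ge t$ and $w(y')\ge(1-t)^{n-1}w(y)$. Hence

$$\int_{\{p\ge t\}}w\ge(1-t)^{D+n-1}\int_Bw.$$

Integrating over $t$ gives $\int_Bw\le(D+n)\int_Bwp$. The claim follows from Hölder's inequality $\int wp^a\le(\int wp)^a(\int w)^{1-a}$. □

In the examples, expectations refer to a uniformly distributed $y\in B$. The minimum $u$ of $L$ independent uniform variables on $[0,1]$ satisfies $\mathbb Eu^j=\binom{L+j}{j}^{-1}$. Examples 1–3 are packing programs with binary recourse. In each, the origin and all unit vectors are feasible and $y=0$ is feasible for every $x\in X$, so the standing assumptions hold.

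**Example 1** Let $X=\{x\in\mathbb R_+^k\mid x([k])\le1\}$, and fix a rational $0<\varepsilon<1/k$. Each scenario has $m$ binary variables. Scenario $j\in[k]$ imposes

$$\sum_{l=1}^my^j_l\le1,\qquad x_j+y^j_1\le1,\qquad x_i+(1-\varepsilon)y^j_1\le1\quad\forall i\in[k].$$

Each of $N$ further scenarios imposes $x_i+(1-\varepsilon)y^\omega_l\le1$ for all $i$ and $l$.

Every facet $\alpha x+\beta y\le\tau$ of $P$ with $\alpha_j>0$ involves scenario $j$. Suppose otherwise. A feasible point of the facet with $y^j_1=1$ has $x_j=0$ and $x\le\varepsilon\mathbf 1$. Resetting $y_1^j=0$ and $x_j=\varepsilon$ keeps it feasible and violates the inequality. So the facet lies in $\{y_1^j=0\}$, which contradicts $\alpha_j>0$.

It follows that

$$R_1\supseteq\{(x,y)\mid y\in B,\ 0\le x_j\le1-y^j_1\ \ \forall j\in[k]\}.\tag{11}$$

Indeed, facets with $\alpha\le0$ hold on this set because $(0,y)\in P$. Any other facet defining $R_1$ has exactly one positive $\alpha_j$ and involves only scenario $j$. It holds because $((1-y_1^j)e_j,y^j)\in P^{\{j\}}$, as one checks at the vertices of the simplex containing $y^j$.

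For Theorem 2, take $k=n$ and $m=N=1$, and maximize $x([n])+y^{n+1}$. Then $z^*\le1+n\varepsilon$, while (11) gives $z(R_1)\ge n+1$.

For Theorem 3, (11) gives $\operatorname{vol}R_1\ge(m/(m+1))^k\operatorname{vol}B$. Let $u(y)$ be the minimum of $1-y_l^\omega$ over the $mN$ variables of the further scenarios. The inequality $x([k])\le u(y)+k\varepsilon$ holds at all feasible points, and hence on $P$ by concavity of $u$. Thus $\operatorname{vol}P\le\operatorname{vol}B\cdot\mathbb E(u+k\varepsilon)^k/k!$, and

$$\liminf_{\varepsilon\to0}\frac{\operatorname{vol}R_1}{\operatorname{vol}P}\ge\Big(\frac m{m+1}\Big)^k\prod_{j=1}^k(mN+j).$$

**Example 2** Let $X=\{0,1\}^n$, with one binary variable per scenario. There are $N_1$ scenarios imposing $x_i+y^\omega\le1$ for all $i$, and $N_2$ scenarios imposing $x([n])+(n-1)y^\omega\le n$. Let $u$ and $v$ be the minima of $1-y^\omega$ over the first and second groups.

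The inequality $x([n])\le u+(n-1)v$ holds at feasible points, and hence on $P$ by concavity. So

$$\limsup_{N_2\to\infty}\operatorname{vol}P\le\mathbb Eu^n/n!.$$

A single-scenario hull from the first group contains all points with $y^\omega\in[0,1]$ and $0\le x_i\le1-y^\omega$. One from the second group contains $\{x\ge0\mid x([n])\le1\}\times[0,1]$. Therefore

$$\operatorname{vol}R_1\ge\operatorname{vol}Q_1\ge\mathbb E\min\{u,1/n\}^n\ge\mathbb Eu^n-(1-1/n)^{N_1}.$$

Since $\mathbb Eu^n=\binom{N_1+n}{n}^{-1}$, both volume ratios approach $n!$ when first $N_2$ and then $N_1$ tends to infinity.

**Example 3** Fix integers $\theta\ge2$ and $t\ge1$. Let $X=[0,1]$ and $\Omega=[\theta^t]$. For $\ell\in[t]$, *group* $\ell$ consists of the scenarios $\theta^{\ell-1}<j\le\theta^\ell$, which have threshold $u_j=\theta^{\ell-1-t}$. Scenario 1 belongs to no group and has $u_1=0$. Scenario $j$ has one binary variable and imposes $x+(1-u_j)y^j\le1$.

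This is a mixing set [1,11]. Its subproblem hulls are

$$P^K=\{(x,y^K)\mid y^K\in[0,1]^K,\ 0\le x\le\pi_K(y)\},$$

where

$$\pi_K(y)=\int_0^1\min\big(\{1\}\cup\{1-y^j\mid j\in K,\ u_j<\sigma\}\big)\,d\sigma.$$

To verify this, note that $\pi_K$ is concave and equals the largest feasible $x$ at binary $y$. Conversely, rounding all coordinates of $y$ at one uniformly random threshold preserves both $y$ and $\pi_K(y)$ in expectation.

For $K=\Omega$, the integrand has expectation $1/(\theta^\ell+1)$ on the interval $(\theta^{\ell-1-t},\theta^{\ell-t}]$. Hence

$$\operatorname{vol}P=\mathbb E\,\pi_\Omega\le(t+1)\theta^{-t}.$$

Let $Z_\ell=\theta^{\ell-1}\min_{j\le\theta^{\ell-1}}(1-y^j)$. For $0\le d<t$, let $\Sigma_d$ be the sum of the $t-d$ smallest of $Z_1,\dots,Z_t$. If $K$ misses group $\ell$, the interval above contributes at least $(\theta-1)\theta^{-t}Z_\ell$ to $\pi_K$. So whenever $K$ meets at most $d$ groups, the set

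$$E_d=\{(x,y)\mid y\in B,\ 0\le x\le(\theta-1)\theta^{-t}\Sigma_d(y)\}$$

projects into $P^K$. In particular, $E_d\subseteq Q_d$ for $d\ge1$.

The exchange argument of Example 1, with $\varepsilon=\theta^{-t}$, shows that every facet of $P$ with a positive coefficient on $x$ involves scenario 1. If such a facet involves at most $d+1$ scenarios, it therefore meets at most $d$ groups. Facets with a nonpositive coefficient on $x$ hold on all of $\mathbb R_+\times B$. Thus $E_d\subseteq R_{d+1}$ as well.

A union bound gives $\Pr(Z_\ell\le w)\le w$. By Jensen's inequality,

$$\mathbb E\,\Sigma_d=\int_0^\infty\mathbb E\big(t-d-|\{\ell: Z_\ell\le w\}|\big)_+\,dw\ge\int_0^\infty(t-d-tw)_+\,dw=\frac{(t-d)^2}{2t}.$$

Consequently, the volume ratios of $R_{d+1}$ and, for $d\ge1$, of $Q_d$ are at least

$$\frac{\operatorname{vol}E_d}{\operatorname{vol}P}\ge\frac{(\theta-1)(t-d)^2}{2t(t+1)}.\tag{12}$$

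**Example 4** Let $X=\{0,1\}^2$. Take $N$ identical scenarios, each with one continuous variable and the constraints

$$\max\{0,x_1+x_2-1\}\le y^\omega\le1+\min\{x_1,x_2\}.$$

Then $Y(x,\omega)=[x_1x_2,\,x_1x_2+1]$. These sets are full-dimensional, so the dimension count in Lemma 5 shows that all single-scenario facets are preserved.

Together with $x\in[0,1]^2$, the displayed constraints describe the single-scenario hull. Over $x\in[1/4,3/4]^2$, they leave an interval of length at least $5/4$. Hence $\operatorname{vol}R_1=\operatorname{vol}Q_1\ge\frac14(5/4)^N$.

On $P$, however, $y\in[0,2]^N$ and $\max_\omega y^\omega-\min_\omega y^\omega\le1$. This set of vectors $y$ has volume $N+1$, so $\operatorname{vol}P\le N+1$.

**Example 5** The criterion in [12, Theorem 1] asserts that a facet of the single-scenario projection is preserved if its face in $P$ has a full-dimensional projection onto the other scenarios' variables.

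Let $X=\{0,1\}^2$, with two scenarios. Scenario 1 imposes $0\le y^1\le1$, and scenario 2 imposes $\max\{0,x_1+x_2-1\}\le y^2\le\min\{x_1,x_2\}$. Then $\dim P=4$, and $x_1\le1$ is a facet of $P^{\{1\}}=[0,1]^3$. Its face in $P$ projects onto the whole interval $0\le y^2\le1$. Yet that face also satisfies $y^2=x_2$, so it is not a facet.
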